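\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\it}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\ep}{\varepsilon}
\newcommand{\CP}{{\rm CP}}
\newcommand{\EL}{{\rm EL}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tht}{\widetilde{\theta}}
\newcommand{\phih}{\widehat{\phi}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\sih}{\widehat{\sigma}}
\newcommand{\hh}{\widehat{h}}

\title{{\bf Lower Bounds for Post Hoc Confidence Intervals in the Multivariate Fay-Herriot Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

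\begin{document}
\maketitle

\vspace{-1.5cm}
\begin{center}
{\bf \large Abstract}
\end{center}
Parametric bootstrap intervals for a linear combination of small area means are designed for a combination that is fixed in advance. We determine how far they can be extended to combinations chosen from the data by an undisclosed rule. The setting is the normal multivariate Fay-Herriot model with $m$ areas, fixed dimensions, a bounded design, and a compact parameter set on which the random effect covariance matrix is smooth and positive definite. If the parameters were known, selection would cost nothing. When they are unknown, the smallest critical value that protects all linear combinations is asymptotically the $1-\alpha$ quantile of $|Z+(\sum_j\lambda_j\zeta_j^2)^{1/2}|$, where $Z,\zeta_1,\zeta_2,\ldots$ are independent standard normal variables and the $\lambda_j$ are explicit. This value exceeds the normal quantile but, unlike Scheff\'e's constant, is bounded in $m$. The lower bound applies to intervals with arbitrary centers, and a calibrated bootstrap attains it with guaranteed finite-sample coverage. If the covariance matrix has at least two unknown parameters and the chosen combination may involve any $r=o(m)$ areas, the local minimax excess length has exact order $m^{-1/2}+r\log(em/r)/m$. For an unstructured covariance matrix, even a choice between two variables in one area forces an excess length or a loss of coverage of order $m^{-1/2}$, and we find the sharp constant.

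\bigskip\noindent
{\bf Key words}: Empirical Bayes; local asymptotic minimax; post-selection inference; small area estimation.

\section{Introduction}
Survey samples are often too thin to support a separate estimate for each of many small areas. The model of Fay and Herriot (1979) compensates by linking the areas through a regression with random effects. Its multivariate versions also link related variables (Fay, 1987) or time points (Rao and Yu, 1994). The resulting estimates are published as a table, and the questions put to such a table are often suggested by the table itself. A user may ask how far the areas that look poorest lag behind the rest, or may quote whichever of two variables has the tighter interval.

Interval estimation is well understood when the question is fixed beforehand. Datta et al.\ (2002) and Yoshimori and Lahiri (2014) obtained coverage error $o(m^{-1})$ analytically, $m$ being the number of areas. Hall and Maiti (2006) and Chatterjee et al.\ (2008) did so with the parametric bootstrap. Saegusa et al.\ (2020) developed the bootstrap for a general linear combination $c^t\theta$ of the means in the multivariate Fay-Herriot model, with coverage error $O(m^{-3/2})$. In all of this work the target does not depend on the data.

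Two lines of research bear on targets that do. The first starts from the fact that a posterior interval under the true prior is unaffected by selection (Dawid, 1994), and replaces the prior by an estimate. Efron (2011), Hwang and Zhao (2013), Armstrong et al.\ (2022) and Hoff and Tokdar (2025) use empirical Bayes methods for individual means selected by their size or rank. The second line uses simultaneous inference, which protects against any selection rule (Scheff\'e, 1953; Berk et al., 2013). For mixed models, Reluga et al.\ (2023) give simultaneous intervals for the area means, and Kramlinger et al.\ (2020) give confidence ellipsoids. The latter is the closest earlier result that we know of, because projections of an ellipsoid cover every data-dependent linear combination. Their critical value, however, grows like $m^{1/2}$. We are not aware of an earlier lower bound for this problem.

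In this paper we find the cost of protection against every selection rule, under the regularity conditions of Section 2. A rule can be tailored to the finitely many model parameters but not to the random effects, so the cost is far below that of simultaneous inference. It is nevertheless positive. For any set of admissible combinations, we determine which profiles of interval lengths are asymptotically attainable. When all combinations are admissible, the optimal critical value is an explicit bounded constant. For small sets the cost tends to zero, but in multivariate models at the rate $m^{-1/2}$ at best once the variable within an area may be chosen. Thus the second-order theory for a fixed $c$ has no counterpart for a selected $c$, whether the intervals are analytical, bootstrap or hierarchical Bayes.

Our tools are classical. The linearization of the predictor is that of Kackar and Harville (1984). The lower bounds combine local averaging (H\'ajek, 1972) with a Gaussian form of the Brunn-Minkowski proof of the isodiametric inequality. The finite-sample guarantee uses the device of Berger and Boos (1994).

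Section 2 gives the model and the results, and Section 3 evaluates them in examples. Section 4 discusses their limits. The proofs are in the Appendix.

\section{Post Hoc Confidence Intervals for the Multivariate Fay-Herriot Model}

\subsection{Multivariate Fay-Herriot model}
For $i=1,\ldots,m$, the direct estimate $y_i\in\mathbb{R}^s$ and the area mean $\theta_i\in\mathbb{R}^s$ satisfy
$$
y_i=\theta_i+\ep_i,\qquad \theta_i=X_i\beta+v_i,\qquad \ep_i\sim N(0,D_i),\qquad v_i\sim N(0,A(\psi)),
$$
with all $\ep_i$ and $v_i$ independent. The matrices $X_i$ and $D_i$ are known. The unknown parameter is $\phi=(\beta,\psi)\in\mathbb{R}^p\times\mathbb{R}^k$, and $d=p+k$. We write $y$, $\theta$ and $X$ for the stacked arrays, and $\Sigma_i=A+D_i$. Given $y$, the $\theta_i$ are independent $N(\tht_i,G_i)$, where
$$
\tht_i=y_i-D_i\Sigma_i^{-1}(y_i-X_i\beta),\qquad G_i=(A^{-1}+D_i^{-1})^{-1}.
$$
Hence $T_c=c^t\theta$ has conditional distribution $N(\mu_c,\sigma_c^2)$, with $\mu_c=c^t\tht$ and $\sigma_c^2=\sum_ic_i^tG_ic_i$. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. We call $\mu_c\pm z\sigma_c$ the oracle interval. The following conditions are assumed throughout.

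\begin{itemize}
\item[(C1)] The dimensions $s$, $p$ and $k\ge1$ are fixed. The entries of the $X_i$ are bounded, the smallest eigenvalue of $X^tX/m$ is bounded away from zero, and the eigenvalues of the $D_i$ are bounded away from zero and infinity.
\item[(C2)] The parameter lies in a compact set $\Theta$, which is contained in the interior of a compact convex set $\Theta'$. On a neighborhood of the $\psi$-projection of $\Theta'$, the map $\psi\mapsto A(\psi)$ is positive definite, one-to-one and three times continuously differentiable, with linearly independent partial derivatives $\dot A_1,\ldots,\dot A_k$.
\end{itemize}

\subsection{Estimation of model parameters}
The Fisher information is
$$
\cF=\diag\Big(\sum_iX_i^t\Sigma_i^{-1}X_i,\ \Big[\tfrac12\sum_i\tr(\Sigma_i^{-1}\dot A_j\Sigma_i^{-1}\dot A_l)\Big]_{j,l}\Big).
$$
Points near $\phi$ are written $\phi_h=\phi+\cF^{-1/2}h$. Our lower bounds involve no estimator. The constructions that attain them use an efficient one.

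\begin{itemize}
\item[(C3)] The estimator $\phih$ takes values in $\Theta'$. Along every sequence of true values $\phi\in\Theta$, the vector $\hh=\cF^{1/2}(\phih-\phi)$ converges in distribution to $N(0,\Id)$, and $E|\hh|^8=O(1)$.
\end{itemize}

We show in the Appendix that such an estimator exists under (C1) and (C2), and we fix one from now on. The values of $\mu_c$ and $\sigma_c$ at $\phih$ are denoted by $\muh_c$ and $\sih_c$.

\subsection{Coverage after selection}
A {\it menu} is a nonempty Borel set $\cC\subset\mathbb{R}^{ms}\setminus\{0\}$, which may vary freely with $m$. A {\it family} $I$ assigns to each $c\in\cC$ a bounded interval $I_c(y)$ whose endpoints are Borel functions of $(c,y)$. A {\it rule} is a measurable map $y\mapsto\widehat c(y)\in\cC$. The worst coverage and the worst expected standardized half-length over all rules are
\begin{align*}
\CP(I,\phi)&=\inf_{\widehat c}P_\phi(T_{\widehat c}\in I_{\widehat c})=E_\phi\inf_{c\in\cC}P_\phi(T_c\in I_c\mid y),\\
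\EL(I,\phi)&=\sup_{\widehat c}E_\phi\frac{|I_{\widehat c}|}{2\sigma_{\widehat c}}=E_\phi\sup_{c\in\cC}\frac{|I_c|}{2\sigma_c}.
\end{align*}
Probabilities refer to the joint law of $(y,\theta)$. The second equality in each line follows by measurable selection of near-optimizers. The oracle intervals have $\CP=1-\alpha$ and $\EL=z$ for every menu. We call a sequence of families {\it valid near} $\phi$ if $\liminf_m\inf_{\phi'\in U}\CP(I,\phi')\ge1-\alpha$ for some neighborhood $U$ of $\phi$.

The sensitivity of the oracle interval to the parameter is described by two vectors in $\mathbb{R}^d$,
$$
u_c=u_c(y)=\sigma_c^{-1}\cF^{-1/2}\nabla_\phi\mu_c,\qquad \ell_c=\cF^{-1/2}\nabla_\phi\log\sigma_c.
$$
Let $Z\sim N(0,1)$ and $\zeta\sim N_d(0,\Id)$ be independent of each other and of $y$, and put $g(w,x)=P(|Z+x|\le w)$. A {\it profile} is a nonrandom Borel function $c\mapsto K_c\ge0$ on $\cC$, which may depend on $m$. Define
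$$
\Gamma(K,\phi)=E_\phi\inf_{c\in\cC}g(K_c,u_c^t\zeta).
$$
The first theorem says that this is the best coverage available from half-lengths $K_c\sigma_c$. The centers in part (a) need not be linear in $c$ or come from any estimate of $\phi$.

\begin{thm}\label{thm:profile}
Consider any sequence of menus and profiles.
\begin{itemize}
\item[(a)] Let $\phi$ be an interior point of $\Theta$. Suppose that, for some $\delta_m\to0$,
$$
P_\phi\big(|I_c|\le2(1+\delta_m)K_c\sigma_c\ \text{for all }c\in\cC\big)\to1.
$$
Then for every $\ep>0$ there is $M$ such that $\inf_{|h|\le M}\CP(I,\phi_h)\le\Gamma(K,\phi)+\ep$ for all large $m$.
\item[(b)] The family $\muh_c\pm K_c\sih_c$ has $\CP=\Gamma(K,\phi)+o(1)$ uniformly in $\phi\in\Theta$. Moreover, $\Gamma(K,\cdot)$ is Lipschitz with a constant free of $m$, $\cC$ and $K$.
\end{itemize}
\end{thm}

\subsection{The smallest critical value and a bootstrap that attains it}
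Put $N(h,y)=\sup_{c\in\cC}|u_c^th|$, and let $\kappa(\phi)$ be the $1-\alpha$ quantile of $|Z+N(\zeta,y)|$. This is the constant profile for which $\Gamma=1-\alpha$.

To attain it, we calibrate the worst conditional coverage over the menu. For $m>1/\alpha$, let $K^*(\phi)$ be the smallest $K$ such that
\begin{equation}\label{eq:cal}
E_\phi\inf_{c\in\cC}g\Big(\frac{K\sih_c}{\sigma_c},\frac{\muh_c-\mu_c}{\sigma_c}\Big)\ge1-\alpha+\frac1m.
\end{equation}
The left side is a parametric bootstrap expectation: one draws $y^*$ from the model at $\phi$, refits, and evaluates the infimum. By (C3) and Markov's inequality, we can fix $C_0$ so that $\rho_m=C_0m^{-3/8}$ satisfies $\sup_{\phi\in\Theta}P_\phi(|\phih-\phi|\ge\rho_m)\le1/m$. The calibrated family is
$$
\widehat I_c=\muh_c\pm\widehat K\sih_c,\qquad \widehat K=\sup\{K^*(\phi'):\phi'\in\Theta,\ |\phi'-\phih|<\rho_m\},
$$
with $\sup\emptyset=0$. Finally, let $Q_i=A^{-1}-\Sigma_i^{-1}$, let
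$$
\cJ=\diag\Big(\sum_iX_i^tQ_iX_i,\ \Big[\sum_i\tr(Q_i\dot A_j\Sigma_i^{-1}\dot A_l)\Big]_{j,l}\Big),
$$
and let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $\cF^{-1}\cJ$. They are bounded away from zero and infinity.

\begin{thm}\label{thm:first}
Let $\phi$ be an interior point of $\Theta$. For any sequence of menus, $z\le\kappa(\phi)=O(1)$ and the following hold.
\begin{itemize}
\item[(a)] If $I$ is valid near $\phi$, then for every $\ep>0$,
$$
\liminf_{m\to\infty}P_\phi\Big(\sup_{c\in\cC}\frac{|I_c|}{2\sigma_c}>\kappa(\phi)-\ep\Big)>0.
$$
\item[(b)] For every $m>1/\alpha$ and every $\phi'\in\Theta$, $\CP(\widehat I,\phi')\ge1-\alpha$. Under $P_\phi$, $|\widehat I_c|/(2\sigma_c)=\kappa(\phi)+o_p(1)$ uniformly in $c$.
\end{itemize}
For the full menu $\cC=\mathbb{R}^{ms}\setminus\{0\}$, the following also hold.
\begin{itemize}
\item[(c)] Up to $o(1)$, $\kappa(\phi)$ is the $1-\alpha$ quantile of $\big|Z+(\sum_{j=1}^d\lambda_j\zeta_j^2)^{1/2}\big|$.
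\item[(d)] Let $c_0\ne0$ be nonrandom. For every $K<\infty$ there is $\delta>0$ such that no family valid near $\phi$ satisfies, with $P_\phi$-probability tending to one, both $|I_c|\le2K\sigma_c$ for all $c$ and $|I_{c_0}|\le2(z+\delta)\sigma_{c_0}$.
\end{itemize}
\end{thm}

Part (d) shows that the cost cannot be confined to unusual combinations. A bounded critical value for all of them lengthens the interval for a single prespecified area mean by a constant factor.

\subsection{Second-order bounds}
For smaller menus $\kappa(\phi)\to z$, and the question becomes how fast the oracle length can be approached. Define
$$
V=\frac z2E_\phi N(\zeta,y)^2,\qquad W=zE\omega(\zeta),\qquad \omega(h)=\sup_{c,c'\in\cC}(\ell_c-\ell_{c'})^th.
$$
The term $V$ comes from rules that favor a badly estimated center. The term $W$ comes from rules that favor a badly estimated width.

\begin{thm}\label{thm:second}
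Let $\phi$ be an interior point of $\Theta$, and suppose that $\nu=V+m^{-1/2}\to0$.
\begin{itemize}
\item[(a)] For every $\ep>0$ there is $M$ such that every sequence of families satisfies, for all large $m$,
$$
\sup_{|h|\le M}\Big\{\EL(I,\phi_h)-z+\frac{1-\alpha-\CP(I,\phi_h)}{2\Phi'(z)}\Big\}\ge\max(V,W)-\ep\nu.
$$
\item[(b)] For every $M$, $\sup_{|h|\le M}\EL(\widehat I,\phi_h)-z\le V+W+o(\nu)$.
\end{itemize}
\end{thm}

By the {\it local minimax excess length} we mean the infimum of $\sup_{|h|\le M}\EL(I,\phi_h)-z$ over families with $\CP\ge1-\alpha$ on $\Theta$, as first $m$ and then $M$ tend to infinity. Up to $o(\nu)$, Theorem \ref{thm:second} determines it within a factor of two, and exactly when one of $V$ and $W$ is negligible against the other.

\begin{cor}\label{cor:rate}
Let $\phi$ be an interior point of $\Theta$.
\begin{itemize}
\item[(a)] Suppose that $k\ge2$ and that $\cC$ consists of all nonzero $c$ involving at most $r$ areas, where $1\le r=o(m)$. The local minimax excess length has exact order $m^{-1/2}+r\log(em/r)/m$.
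\item[(b)] Suppose that $A$ is unstructured, $s\ge2$, and $\cC=\{c,c'\}$ with $T_c=\theta_{11}$ and $T_{c'}=\theta_{12}$. Then $V=O(m^{-1})$, and the local minimax excess length is asymptotic to $W=z(2/\pi)^{1/2}|\ell_c-\ell_{c'}|\asymp m^{-1/2}$.
\end{itemize}
\end{cor}

In the univariate model with equal sampling variances, $\ell_c$ does not depend on $c$ and $W=0$. The term $m^{-1/2}$ arises because different targets depend on the variance parameters in different ways.

\subsection{Arbitrary regions}
A bounded correction is enough even for nonlinear statements, such as statements about ranks or measures of inequality. Let $\cF_0$ be $\cF$ with every $\Sigma_i$ replaced by $A$, which is the information we would have if $\theta$ were observed. Let $\lambda_1^*,\ldots,\lambda_d^*$ be the eigenvalues of $\cF^{-1}(\cF_0-\cF)$.

\begin{thm}\label{thm:region}
Fix $t\in\mathbb{R}$. Consider all jointly measurable sets $S(y)\subset\mathbb{R}^{ms}$ with $P_{\phih}(\theta\in S(y)\mid y)\ge\Phi(t)$. Uniformly in $\phi\in\Theta$,
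$$
\inf_SP_\phi\big(\theta\in S(y)\big)=P\Big(Z+\Big(\sum_{j=1}^d\lambda_j^*\zeta_j^2\Big)^{1/2}\le t\Big)+o(1).
$$
\end{thm}

The ratios $\lambda_j^*/(1+\lambda_j^*)$ are the fractions of missing information that govern the speed of the EM algorithm (Dempster et al., 1977). Theorem \ref{thm:region} gives the exact worst case for the estimated posterior. Unlike the preceding theorems, it makes no claim about other procedures.

\section{Examples}
In this section $D_i=\tau A$ at the true parameter, for all $i$ and some $\tau>0$. The analyst does not know this relation. The numbers below are evaluations of asymptotic formulas.

We first show that an ordinary rule defeats the usual bootstrap interval. Let $s=1$, $X_i=1$ and $\psi=A$, with $m$ even and $\phi$ interior. For a fixed vector $c$ of signs that sum to zero, formula (\ref{eq:deriv}) in the Appendix gives
$$
u_c=\Big(0,\ (2\tau)^{1/2}m^{-1}\sum_ic_i\eta_i\Big)^t,\qquad \eta_i=\Sigma_i^{-1/2}(y_i-\beta).
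$$
This is $O_p(m^{-1/2})$ at every parameter value. So $(T_c-\muh_c)/\sih_c$ is asymptotically standard normal, uniformly in $c$ and $\phi\in\Theta$, and the equal-tailed bootstrap quantiles of Saegusa et al.\ (2020) tend to $\pm z$. Now compare the upper and lower halves of the areas, by taking $\widehat c_i=\pm1$ according as $y_i$ is above or below the median. Then $m^{-1}\sum_i\widehat c_i\eta_i\to(2/\pi)^{1/2}$ in probability. By (\ref{eq:mu}) and (\ref{eq:sigma}), the coverage tends to
$$
2\Phi\big\{z(1+4\tau/\pi)^{-1/2}\big\}-1.
$$
At the nominal level $0.95$, this is $0.81$ for $\tau=1$ and $0.57$ for $\tau=4$. There is no conflict with their theorem, which concerns a fixed $c$.

Next take the full menu, with any $s$ and any covariance structure. Since $Q_i=\tau\Sigma_i^{-1}$, the eigenvalues $\lambda_j$ are $\tau$, repeated $p$ times, and $2\tau$, repeated $k$ times. The optimal critical value therefore converges to the $1-\alpha$ quantile of
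$$
\big|Z+\{\tau(\chi^2_p+2\chi^2_k)\}^{1/2}\big|,
$$
with the three variables independent. The income application of Saegusa et al.\ (2020) has $s=3$, $p=9$ and $k=6$. With these dimensions, $\tau=1$ and $\alpha=0.05$, a moment approximation puts the quantile near $6.7$. Scheff\'e's constant is $13.5$ for 51 areas and about $96$ for 3000 areas.

Finally take the two-element menu of Corollary \ref{cor:rate}(b), with the true $A$ a multiple of the identity. Then $\ell_c$ and $\ell_{c'}$ are orthogonal and have length $\tau(2m)^{-1/2}$. The unavoidable relative excess length is $W/z=\tau\{2/(\pi m)\}^{1/2}$, which is 11 percent for $\tau=1$ and $m=51$.

\section{Concluding Remarks}
We have found how far intervals for a general linear combination can be pushed when the combination is selected from the data. All combinations can be covered with a bounded critical value, and a parametric bootstrap attains the smallest one. Second-order accuracy in both coverage and length is lost even for a menu of two.

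The lower bounds use the fact that one family must serve every rule at every parameter value. They do not apply when the rule is disclosed and can be built into the bootstrap. They concern intervals, and we have not considered disconnected confidence sets. When $V$ and $W$ have the same order, Theorem \ref{thm:second} leaves a factor of at most two. Singular covariance matrices and dimensions that grow with $m$ are outside our conditions.

\vspace{1cm}
\appendix
\begin{center}
{\bf Appendix}
\end{center}

The letter $C$ denotes constants that do not depend on $m$, $c$, the menu, the profile or $\phi\in\Theta$. Quantities without an argument are evaluated at $\phi$. Every argument below also applies along subsequences of $m$.

\section*{Preliminaries}
From $G_i=A-A\Sigma_i^{-1}A$ and $D_i\Sigma_i^{-1}=G_iA^{-1}$ we get
\begin{equation}\label{eq:Q}
Q_i=A^{-1}G_iA^{-1}=\Sigma_i^{-1}D_iG_i^{-1}D_i\Sigma_i^{-1}.
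\end{equation}
By (C1) and (C2), the eigenvalues of $A$, $\Sigma_i$, $G_i$, $Q_i$, $\cF/m$ and $\cJ/m$ lie in $[C^{-1},C]$ throughout $\Theta'$. In particular $\sigma_c\asymp|c|$.

\medskip\noindent
{\it Likelihood.} Let $L$ be the log-likelihood. Both $\nabla L$ and $\nabla^2L+\cF$ are sums of $m$ independent centered quadratic polynomials in normal variables, with bounded coefficients. They are therefore $O(m^{1/2})$ in every $L^q$ norm. The supremum over $\Theta'$ of the third derivatives of $L$ is $O(m)$ in every $L^q$ norm. Lyapunov's theorem and Taylor's formula give, under $P_\phi$ and for fixed $h$,
\begin{equation}\label{eq:lan}
\Delta=\cF^{-1/2}\nabla L\Rightarrow N(0,\Id),\qquad \log\frac{dP_{\phi_h}}{dP_\phi}(y)=h^t\Delta-\tfrac12|h|^2+o_p(1).
\end{equation}

\noindent
{\it An estimator satisfying (C3).} Let $\bar\beta$ be the least squares estimator and $\bar A=m^{-1}\sum_i\{(y_i-X_i\bar\beta)(y_i-X_i\bar\beta)^t-D_i\}$. Their errors are $O(m^{-1/2})$ in every $L^q$ norm. Let $\bar\phi$ minimize $|\beta-\bar\beta|+\|A(\psi)-\bar A\|$ over $\Theta'$. By (C2) and compactness, $|\psi-\psi'|\le C\|A(\psi)-A(\psi')\|$, so $\bar\phi$ has an error of the same order. The bounds above then give
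$$
\bar\phi+\cF(\bar\phi)^{-1}\nabla L(\bar\phi)=\phi+\cF^{-1}\nabla L+O(m^{-1})
$$
in every $L^q$ norm, uniformly over $\Theta$. Projection onto $\Theta'$ does not increase the error, and it has no effect with probability tending to one. The projected estimator satisfies (C3).

We shall use the following consequence of weak convergence and the moment bound in (C3). If $f_m$ are nonrandom functions with $|f_m(h)-f_m(h')|\le C(1+|h|+|h'|)|h-h'|$, then
\begin{equation}\label{eq:weak}
Ef_m(\hh)-Ef_m(\zeta)\to0.
\end{equation}

\noindent
{\it Expansions.} Let $\eta_i=\Sigma_i^{-1/2}(y_i-X_i\beta)$, so that $\eta$ is standard normal in $\mathbb{R}^{ms}$. Put $R=1+m^{-1/2}|\eta|$, which is bounded in every $L^q$ norm. In the direction $(b,a)\in\mathbb{R}^p\times\mathbb{R}^k$, with $H=\sum_ja_j\dot A_j$, the derivatives of $\tht_i$ and $G_i$ are
\begin{equation}\label{eq:deriv}
\dot\theta_i=D_i\Sigma_i^{-1}(X_ib+H\Sigma_i^{-1/2}\eta_i),\qquad \dot G_i=G_iA^{-1}HA^{-1}G_i.
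\end{equation}
Throughout $\Theta'$, the first and second partial derivatives of the stacked vector $\tht$ have norm at most $Cm^{1/2}R$, and those of $\sigma_c$ are at most $C|c|$. Since $|\phi_h-\phi|\le C|h|m^{-1/2}$, we obtain for all $c\neq0$ and $\phi_h\in\Theta'$
\begin{align}
|u_c|&\le CR, & \big|\sigma_c^{-1}\{\mu_c(\phi_h)-\mu_c\}-u_c^th\big|&\le CR|h|^2m^{-1/2},\label{eq:mu}\\
|\ell_c|&\le Cm^{-1/2}, & \big|\sigma_c(\phi_h)/\sigma_c-1-\ell_c^th\big|&\le C|h|^2m^{-1}.\label{eq:sigma}
\end{align}
Regard $u_c$ as a function of $(\eta,\phi)$ through (\ref{eq:deriv}). The same bounds give
\begin{equation}\label{eq:lip}
\begin{gathered}
|u_c(\eta,\phi)-u_c(\eta',\phi)|\le Cm^{-1/2}|\eta-\eta'|,\\
|u_c(\eta,\phi)-u_c(\eta,\phi')|\le CR|\phi-\phi'|,\qquad |\ell_c(\phi)-\ell_c(\phi')|\le Cm^{-1/2}|\phi-\phi'|.
\end{gathered}
\end{equation}
The function $g(w,x)=\Phi(w+x)+\Phi(w-x)-1$ increases in $w$. In $x$ it is even, $1$-Lipschitz and nonincreasing in $|x|$. Since $w\,\partial_wg\le C(1+|x|)$, we also have
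\begin{equation}\label{eq:g}
|g(\lambda w,x)-g(w,x)|\le C(1+|x|)|\log\lambda|\qquad(w\ge0,\ \lambda>0).
\end{equation}

\noindent
{\it Concentration.} Let $\Pi(h,y)=\inf_cg(K_c,u_c^th)$, $\bar\Pi(h)=E_\phi\Pi(h,y)$ and $\bar N(h)=E_\phi N(h,y)$. Both $\Pi$ and $N$ are $CR$-Lipschitz in $h$. Hence $\bar\Pi$ and $\bar N$ are $C$-Lipschitz, and $\bar N$ is a seminorm. By (\ref{eq:lip}), both $\Pi$ and $N$ are $C|h|m^{-1/2}$-Lipschitz in $\eta$, however large the menu is.

A $\lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $t$ with probability at most $2\exp\{-t^2/(2\lambda^2)\}$ (Boucheron et al., 2013, Theorem 5.6). Apply this on an $m^{-1/2}$-net of the ball $|h|\le M$, which has $O(m^{d/2})$ points. For fixed $M$ we obtain, in every $L^q$ norm,
\begin{equation}\label{eq:conc}
\sup_{|h|\le M}\big\{|\Pi(h,y)-\bar\Pi(h)|+|N(h,y)-\bar N(h)|\big\}=O\{(m^{-1}\log m)^{1/2}\}.
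\end{equation}

\noindent
{\it An isodiametric lemma.} All the lower bounds rest on the next lemma. It turns a comparison of two parameter values into a bound with the sharp constant.

\begin{lem}\label{lem:iso}
Let $\phi$ be an interior point of $\Theta$. For every $\ep>0$ there is $M=M(\ep,d)$ with the following property. Let $f_m(h,y)$ and $\bar f_m(h)$ be measurable, continuous in $h$, and valued in $[0,1]$. Suppose that, under $P_\phi$ and uniformly in $|h|,|h'|\le M$,
\begin{equation}\label{eq:two}
\min\{f_m(h,y),f_m(h',y)\}\le\bar f_m\{(h-h')/2\}+o_p(1).
\end{equation}
Then $\inf_{|h|\le M}E_{\phi_h}f_m(h,y)\le E\bar f_m(\zeta)+\ep$ for all large $m$.
\end{lem}

\begin{proof}
Let $\gamma$ be the standard normal measure on $\mathbb{R}^d$. The Pr\'ekopa-Leindler inequality (Pr\'ekopa, 1973) implies that $\gamma(B)^2\ge\gamma(S)\gamma(S')$ for Borel sets with $(S+S')/2\subset B$.

Choose $\delta_m\to0$ and events $\Omega_m$, with $P_\phi(\Omega_m)\to1$, on which the remainder in (\ref{eq:two}) is at most $\delta_m$. For $y\in\Omega_m$ and $t>0$, put
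$$
S_t=\{h:|h|\le M,\ f_m(h,y)>t+\delta_m\},\qquad B_t=\{h:\bar f_m(h)>t\}.
$$
For every $x\in\mathbb{R}^d$, (\ref{eq:two}) gives $\{(S_t-x)+(x-S_t)\}/2\subset B_t$. The two summands have the same measure, so $\gamma(S_t-x)\le\gamma(B_t)$. Integrating over $t$ and taking $x=\Delta$, we obtain on $\Omega_m$
\begin{equation}\label{eq:iso}
\int_{|h|\le M}f_m(h,y)e^{h^t\Delta-|h|^2/2}\,dh\le(2\pi)^{d/2}e^{|\Delta|^2/2}\{E\bar f_m(\zeta)+\delta_m\}.
\end{equation}

Fix $a>0$ and let $\Omega_m'=\Omega_m\cap\{|\Delta|\le M+a\}$. The likelihood ratio in (\ref{eq:lan}) and its weak limit both have mean one, so the ratio is uniformly integrable. It follows that $P_{\phi_h}(\Omega_m)\to1$ and that $\Delta\Rightarrow\zeta+h$ under $P_{\phi_h}$. Hence, for each $|h|\le M$,
$$
E_{\phi_h}f_m(h,y)\le E_\phi\big[f_m(h,y)e^{h^t\Delta-|h|^2/2};\Omega_m'\big]+P(|\zeta|>a)+o(1).
$$
The remainder is bounded in $h$ and $m$, so its average over the ball also tends to zero. By (\ref{eq:lan}), $E_\phi[(2\pi)^{d/2}e^{|\Delta|^2/2};|\Delta|\le M+a]$ tends to the volume of the ball of radius $M+a$. By (\ref{eq:iso}), the average of $E_{\phi_h}f_m(h,y)$ over $|h|\le M$ is therefore at most
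$$
(1+a/M)^dE\bar f_m(\zeta)+P(|\zeta|>a)+o(1).
$$
Take $a$ large and then $M$ large.
\end{proof}

\section*{Proof of Theorem \ref{thm:profile}}
(a) Let $f_m(h,y)=\inf_cP_{\phi_h}(T_c\in I_c\mid y)$. This is continuous in $h$, because the conditional law of $\theta$ is continuous in total variation. Fix $c$ and $|h|,|h'|\le M$. The midpoint of $I_c$ is at distance at least $|\mu_c(\phi_h)-\mu_c(\phi_{h'})|/2$ from one of these two means. Let $h''\in\{h,h'\}$ be the corresponding point. On the event in the hypothesis,
$$
\min\{f_m(h,y),f_m(h',y)\}\le g\Big(\frac{(1+\delta_m)K_c\sigma_c}{\sigma_c(\phi_{h''})},\frac{\mu_c(\phi_h)-\mu_c(\phi_{h'})}{2\sigma_c(\phi_{h''})}\Big).
$$
By (\ref{eq:mu}), (\ref{eq:sigma}) and (\ref{eq:g}), the right side equals $g\{K_c,u_c^t(h-h')/2\}+o_p(1)$ uniformly in $c$, $h$ and $h'$. Taking the infimum over $c$ and using (\ref{eq:conc}) gives (\ref{eq:two}) with $\bar f_m=\bar\Pi$. Since $E\bar\Pi(\zeta)=\Gamma(K,\phi)$, Lemma \ref{lem:iso} proves (a).

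(b) Take any sequence of true values in $\Theta$. Since $\hh=O_p(1)$, the same four displays give
$$
\inf_cg\Big(\frac{K_c\sih_c}{\sigma_c},\frac{\muh_c-\mu_c}{\sigma_c}\Big)=\Pi(\hh,y)+o_p(1)=\bar\Pi(\hh)+o_p(1).
$$
All terms are bounded, so (\ref{eq:weak}) gives $\CP=\Gamma(K,\phi)+o(1)$. The Lipschitz property follows from (\ref{eq:lip}) when $\Gamma$ is written as an expectation over $(\eta,\zeta)$. \qed

\section*{Proof of Theorem \ref{thm:first}}
For a constant profile, $\Gamma(K,\phi)=Eg(K,N)$ with $N=N(\zeta,y)\le CR|\zeta|$. Hence $z\le\kappa\le C$. Also, $\partial_K\Gamma=E\{\Phi'(K+N)+\Phi'(K-N)\}$ is bounded away from zero for $K$ in bounded sets, uniformly in $m$ and $\phi$.

(a) We may assume $\ep<z$. If the claim fails, then along a subsequence the hypothesis of Theorem \ref{thm:profile}(a) holds with $K=\kappa-\ep$. But $\Gamma(\kappa-\ep,\phi)\le1-\alpha-\ep/C$, which contradicts validity.

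(b) The left side of (\ref{eq:cal}) is the $\CP$ of the family $\muh_c\pm K\sih_c$. It is continuous in $K$ and increases to one, because $\sih_c/\sigma_c\in[C^{-1},C]$ and $\sup_c|\muh_c-\mu_c|/\sigma_c<\infty$. So $K^*$ is well defined. Under $P_{\phi'}$ we have $\widehat K\ge K^*(\phi')$ outside an event of probability at most $1/m$ that depends only on $y$. This gives $\CP(\widehat I,\phi')\ge1-\alpha$.

By Theorem \ref{thm:profile}(b) and the bound on $\partial_K\Gamma$, we have $\sup_\Theta|K^*-\kappa|\to0$, and $\kappa$ is $C$-Lipschitz. Thus $\widehat K\le C$ for large $m$, and $\widehat K=\kappa(\phi)+o_p(1)$. Now apply (\ref{eq:sigma}).

(c) For the full menu, the Cauchy-Schwarz inequality gives $N(h,y)^2=\sum_i\dot\theta_i^tG_i^{-1}\dot\theta_i$, with $(b,a)=\cF^{-1/2}h$ in (\ref{eq:deriv}). This is a quadratic form in $(b,a)$. By (\ref{eq:Q}) its matrix has mean $\cJ$, and the entries have variance $O(m)$. Hence
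\begin{equation}\label{eq:full}
N(h,y)^2=h^t\cF^{-1/2}\cJ\cF^{-1/2}h+|h|^2O_p(m^{-1/2})
\end{equation}
uniformly in $h$. Rotating $\zeta$ and using the bound on $\partial_K\Gamma$ proves (c).

(d) Take the profile that equals $z+\delta$ at $c_0$ and $K$ elsewhere. Since $u_{2c_0}=u_{c_0}$, removing $c_0$ from the menu does not change $N$. So $\Gamma\le E\min\{g(z+\delta,0),g(K,N)\}$. Choose $x$ with $g(K,x)\le(1-\alpha)/2$. By (\ref{eq:full}), there is $\pi_0>0$ with $P(N\ge x)\ge\pi_0$ for large $m$. Therefore
$$
\Gamma\le g(z+\delta,0)-\pi_0(1-\alpha)/2,
$$
which is less than $1-\alpha$ for small $\delta$. Theorem \ref{thm:profile}(a) completes the proof. \qed

\section*{Proof of Theorem \ref{thm:second}}
Note that $(m^{-1}\log m)^{1/2}=o(\nu^{1/2})$. By (\ref{eq:conc}) and homogeneity, $(z/2)E\bar N(\zeta)^2=V+o(\nu)$. For any seminorm $n$ and unit vector $h$, Jensen's inequality conditional on $h^t\zeta$ gives
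\begin{equation}\label{eq:semi}
En(\zeta)\ge(2/\pi)^{1/2}n(h).
\end{equation}
Hence $\bar N(h)\le C\nu^{1/2}|h|$. By (\ref{eq:sigma}), also $\omega(h)\le C\nu|h|$.

For $w\ge0$ define
$$
q(w,x)=w-z-\frac{g(w,x)-(1-\alpha)}{2\Phi'(z)}.
$$
The function $q(\cdot,0)$ is strictly convex with minimum zero at $z$. For $w>0$, $q(w,x)$ increases strictly in $|x|$. So $q\ge0$, and $q$ is bounded away from zero outside any neighborhood of $(z,0)$. Since $\Phi''(z)=-z\Phi'(z)$ and $\Phi'''$ is bounded, we have for all $(w,x)$
\begin{equation}\label{eq:q}
q(w,x)=\tfrac z2\{(w-z)^2+x^2\}+O(|w-z|^3+|x|^3).
\end{equation}

(a) Let $w_c(h)=|I_c|/\{2\sigma_c(\phi_h)\}$. Let $x_c(h)$ be the midpoint of $I_c$ minus $\mu_c(\phi_h)$, divided by $\sigma_c(\phi_h)$. Put
$$
\cL(h,y)=\sup_{c,c'}\big[w_{c'}(h)-w_c(h)+q\{w_c(h),x_c(h)\}\big]\ge0.
$$
The expression in braces in the theorem equals $E_{\phi_h}\cL(h,y)$. As a function of $h$, $\cL$ is either continuous or identically infinite.

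Fix $B>0$ and $|h|,|h'|\le M$. Let $t=\max\{\cL(h,y),\cL(h',y)\}$ and suppose that $t\le B\nu$. At both $h$ and $h'$ we then have $q(w_c,x_c)\le t$ and $|w_c-w_{c'}|\le t$ for all $c,c'$. It follows that $(w_c,x_c)\to(z,0)$ uniformly. By (\ref{eq:q}), at both points and uniformly in $c,c'$,
\begin{equation}\label{eq:both}
\tfrac z2x_c^2\le t+o(\nu),\qquad z|\log(w_c/w_{c'})|\le t+o(\nu).
\end{equation}
The intervals do not depend on $h$. Therefore (\ref{eq:mu}) and (\ref{eq:sigma}) give
\begin{gather*}
|u_c^t(h-h')/2|\le\{1+O(m^{-1/2})\}\max\{|x_c(h)|,|x_c(h')|\}+O_p(m^{-1/2}),\\
(\ell_c-\ell_{c'})^t(h-h')=\log\frac{w_c(h')}{w_{c'}(h')}-\log\frac{w_c(h)}{w_{c'}(h)}+O(m^{-1}).
\end{gather*}
Put $\bar\cL=\max(z\bar N^2/2,\,z\omega)$. Combining these two relations with (\ref{eq:both}) and (\ref{eq:conc}), we find
$$
\bar\cL\{(h-h')/2\}\le t+o_p(\nu),
$$
uniformly over the pairs $(h,h')$ with $t\le B\nu$. So (\ref{eq:two}) holds for $f_m=\{1-\cL/(B\nu)\}_+$ and $\bar f_m=\{1-\bar\cL/(B\nu)\}_+$, because its left side is zero for all other pairs. Lemma \ref{lem:iso}, with $\ep/(3B)$ in place of $\ep$, gives
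$$
\sup_{|h|\le M}E_{\phi_h}\cL(h,y)\ge E\min\{\bar\cL(\zeta),B\nu\}-\ep\nu/3.
$$
Since $\bar\cL(h)\le C\nu(1+|h|^2)$, we can choose $B$ at the outset so that the truncation costs at most $\ep\nu/3$. Finally, $E\bar\cL(\zeta)\ge\max(V,W)-o(\nu)$.

(b) Take any sequence $\phi'\in\Theta$ with $|\phi'-\phi|\le3\rho_m$. By (\ref{eq:lip}), replacing $\phi$ by $\phi'$ changes $V^{1/2}$ by $O(\rho_m)=o(\nu^{1/2})$ and $W$ by $O(m^{-1/2}\rho_m)$. Thus $V$ and $W$ change by $o(\nu)$.

Work under $P_{\phi'}$, with $\mu_c$, $\sigma_c$, $\ell_c$, $\bar N$ and $\hh$ defined at $\phi'$. For a constant $K=z+O(\nu)$, put $w_c=K\sih_c/\sigma_c$ and $x_c=(\muh_c-\mu_c)/\sigma_c$. The symmetry of $\zeta$ gives $E\sup_c(\pm\ell_c^t\zeta)=W/(2z)$. Hence (\ref{eq:sigma}) and (\ref{eq:weak}) imply, for either sign,
\begin{equation}\label{eq:scale}
E\sup_c\{\pm(\sih_c/\sigma_c-1)\}=W/(2z)+o(\nu).
\end{equation}
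The $w_c$ are bounded, and $E\sup_c(w_c-z)^2=O(\nu^2)$.

By (\ref{eq:mu}), (\ref{eq:conc}), (C3) and H\"older's inequality, $\sup_c|x_c|$ differs from $\bar N(\hh)$ by $o(\nu^{1/2})$ in $L^3$ norm. Applying (\ref{eq:weak}) to $\bar N^2/\nu$ gives $(z/2)E\sup_cx_c^2=V+o(\nu)$. We also have $E\sup_c|x_c|^3=O(\nu^{3/2})$. By (\ref{eq:q}), the family $\muh_c\pm K\sih_c$ therefore satisfies
$$
\frac{\CP-(1-\alpha)}{2\Phi'(z)}=E\inf_c\{w_c-z-q(w_c,x_c)\}\ge K-z-\frac W2-V-o(\nu).
$$
Since $1/m=o(\nu)$, it follows that $K^*(\phi')\le z+V+W/2+o(\nu)$, uniformly in $|\phi'-\phi|\le3\rho_m$.

Under $P_{\phi_h}$ with $|h|\le M$, the same bound holds for $\widehat K$ outside an event of probability at most $1/m$. On that event $\widehat K\sih_c/\sigma_c\le C$. By (\ref{eq:scale}) at $\phi'=\phi_h$,
$$
\EL(\widehat I,\phi_h)\le\{z+V+W/2+o(\nu)\}\{1+W/(2z)+o(\nu)\}+C/m=z+V+W+o(\nu).
$$
This proves (b). \qed

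\section*{Proof of Corollary \ref{cor:rate}}
(a) Here $N(h,y)^2$ is the sum of the $r$ largest of the independent variables $\dot\theta_i^tG_i^{-1}\dot\theta_i$, with $(b,a)=\cF^{-1/2}h$. Each of them is at most $C|h|^2(1+|\eta_i|^2)/m$. By (\ref{eq:deriv}), $\dot\theta_i$ is normal with a covariance matrix of norm at least $|a|^2/C$. So each variable is stochastically larger than $|a|^2\chi_1^2/C$. For $h=\zeta$ we have $E|a|^2\asymp1/m$. The sum of the $r$ largest of $m$ independent chi-squared variables with fixed degrees of freedom has mean of exact order $r\log(em/r)$. Hence $V\asymp r\log(em/r)/m$, which tends to zero.

By (\ref{eq:sigma}), $W=O(m^{-1/2})$. For $c$ supported on the first area, $\ell_c^th=c_1^t\dot G_1c_1/(2c_1^tG_1c_1)$. So $2\omega(h)$ is at least the difference between the extreme eigenvalues of $G_1^{1/2}A^{-1}HA^{-1}G_1^{1/2}$. Since $k\ge2$, some unit vector $a$ makes the trace of this matrix zero. The matrix has norm at least $1/C$, so its extreme eigenvalues then differ by at least $1/C$. Thus $\max_{|h|=1}\omega(h)\ge m^{-1/2}/C$, and (\ref{eq:semi}) gives $W\asymp m^{-1/2}$. Theorem \ref{thm:second} and Theorem \ref{thm:first}(b) finish the proof.

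(b) Here $|u_c|+|u_{c'}|\le Cm^{-1/2}(1+|\eta_1|)$, so $V=O(m^{-1})$. The formula for $W$ follows from $\omega(h)=|(\ell_c-\ell_{c'})^th|$. Since $A$ is unstructured, some $H$ of bounded norm gives $\dot G_1=\diag(1,0,\ldots,0)$. Hence $|\ell_c-\ell_{c'}|\asymp m^{-1/2}$, and the two bounds of Theorem \ref{thm:second} agree. \qed

\section*{Proof of Theorem \ref{thm:region}}
Condition on $y$ and put $\xi_i=G_i^{-1/2}(\theta_i-\tht_i)$. Under $P_\phi(\cdot\mid y)$ these vectors are independent and standard normal. Under $P_{\phih}(\cdot\mid y)$ they are independent $N(e_i,\Id+B_i)$, where
$$
e_i=G_i^{-1/2}\{\tht_i(\phih)-\tht_i\},\qquad B_i=G_i^{-1/2}\{G_i(\phih)-G_i\}G_i^{-1/2}.
$$
Since $\max_i|\eta_i|=O_p\{(\log m)^{1/2}\}$, we have $\max_i(|e_i|+\|B_i\|)=o_p(1)$. Put $\delta^2=\sum_i(|e_i|^2+\frac12\tr B_i^2)$. By (\ref{eq:mu}), $\sum_i|e_i|^2=N(\hh,y)^2+o_p(1)$ for the full menu. By (\ref{eq:Q}) and (\ref{eq:deriv}), $\sum_i\tr B_i^2=\sum_i\tr(Q_iHQ_iH)+o_p(1)$, where $H$ corresponds to the direction $\phih-\phi$. Since $A^{-1}=\Sigma_i^{-1}+Q_i$,
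$$
\tr(Q_iH\Sigma_i^{-1}H)+\tfrac12\tr(Q_iHQ_iH)=\tfrac12\tr(A^{-1}HA^{-1}H)-\tfrac12\tr(\Sigma_i^{-1}H\Sigma_i^{-1}H).
$$
Together with (\ref{eq:full}), this gives
$$
\delta^2=\hh^t\cF^{-1/2}(\cF_0-\cF)\cF^{-1/2}\hh+o_p(1).
$$

Now consider any nonrandom arrays with $\max_i(|e_i|+\|B_i\|)\to0$ and $\delta\to\delta_0<\infty$. Under the standard normal law, the log-likelihood ratio of the second product law to the first is
$$
\sum_i\big\{e_i^t\xi_i+\tfrac12(\xi_i^tB_i\xi_i-\tr B_i)\big\}-\tfrac12\delta^2+o_p(1).
$$
By Lyapunov's theorem this tends to $N(-\delta_0^2/2,\delta_0^2)$. As in Lemma \ref{lem:iso}, the ratio is uniformly integrable, so under the second law the limit is $N(\delta_0^2/2,\delta_0^2)$. Consider the sets that have probability at least $\Phi(t)$ under the second law. By the Neyman-Pearson lemma, their smallest probability under the first law tends to $\Phi(t-\delta_0)$. When $\delta_0=0$, the same holds because the total variation distance tends to zero.

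By a subsequence argument, the smallest value of $P_\phi(\theta\in S\mid y)$ is thus $\Phi(t-\delta)+o_p(1)$. It is attained by a level set of the likelihood ratio, or by a half-space if the two laws coincide. These sets are jointly measurable in $(y,\theta)$. Taking expectations and using (\ref{eq:weak}) completes the proof. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Armstrong, T. B., Koles\'ar, M. and Plagborg-M\o ller, M. (2022). Robust empirical Bayes confidence intervals. {\it Econometrica} 90, 2567--2602.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. {\it J. Amer. Statist. Assoc.} 89, 1012--1016.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. {\it Ann. Statist.} 41, 802--837.

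Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Ann. Statist.} 36, 1221--1245.

Datta, G. S., Ghosh, M., Smith, D. D. and Lahiri, P. (2002). On an asymptotic theory of conditional and unconditional coverage probabilities of empirical Bayes confidence intervals. {\it Scand. J. Statist.} 29, 139--152.

Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In {\it Multivariate Analysis and Its Applications}, IMS Lecture Notes 24, 211--220.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it J. Roy. Statist. Soc. B} 39, 1--38.

Efron, B. (2011). Tweedie's formula and selection bias. {\it J. Amer. Statist. Assoc.} 106, 1602--1614.

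Fay, R. E. (1987). Application of multivariate regression to small domain estimation. In {\it Small Area Statistics}, Wiley, 91--102.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.} 74, 269--277.

H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 175--194.

Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. {\it J. Roy. Statist. Soc. B} 68, 221--238.

Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Hwang, J. T. G. and Zhao, Z. (2013). Empirical Bayes confidence intervals for selected parameters in high-dimensional data. {\it J. Amer. Statist. Assoc.} 108, 607--618.

Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. {\it J. Amer. Statist. Assoc.} 79, 853--862.

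Kramlinger, P., Krivobokova, T. and Sperlich, S. (2020). Marginal and conditional multiple inference in linear mixed models. arXiv:1812.09250.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34, 335--343.

Rao, J. N. K. and Yu, M. (1994). Small-area estimation by combining time-series and cross-sectional data. {\it Canad. J. Statist.} 22, 511--528.

Reluga, K., Lombard\'ia, M. J. and Sperlich, S. (2023). Simultaneous inference for linear mixed model parameters with an application to small area estimation. {\it Internat. Statist. Rev.} 91, 193--217.

Saegusa, T., Sugasawa, S. and Lahiri, P. (2020). Parametric bootstrap confidence intervals for the multivariate Fay-Herriot model. arXiv:2006.14820.

Scheff\'e, H. (1953). A method for judging all contrasts in the analysis of variance. {\it Biometrika} 40, 87--104.

Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.} 42, 1233--1261.

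\endgroup

\end{document}
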